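# The Null Distribution of Scaled Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Summary

Scaled sparse regression ties the penalty level to the size of its own residual. The device was introduced to cope with an unknown noise level. We show that it also determines the joint distribution of the false selections. The scaled lasso selects independent normal null variables independently and with a known probability, at every sample size and dimension, as long as the model is not saturated. Our main theorem covers convex and concave penalties and Gaussian designs with any known, well-conditioned covariance. The studentized scores of all null variables, censored at the selection threshold, have the joint normal law of classical least squares theory, up to an exponentially small error in total variation. This requires no linear model, no sparsity and no moment condition on the noise, and the number of null variables in the fit may be proportional to the sample size. Finite-sample bounds for familywise and false discovery errors follow. In sparse linear models, the scores have the local power of least squares tests.

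## 1. Introduction

This paper studies the variables that a sparse regression method selects by mistake. In an orthogonal design with known noise level, null variables are selected independently with a probability fixed by the penalty. In a high-dimensional design this calculation fails. Shrinkage and missed signals inflate the residual, correlation passes signal to null variables, and each false selection changes the scores of all the others. Selection theory usually avoids these effects through conditions under which no false selection occurs (Zhao & Yu, 2006). Those conditions exclude the common situation in which some false selections are accepted in exchange for power.

Our starting point is the scaled sparse regression of Sun & Zhang (2012), whose $\ell_1$ version coincides with the square-root lasso (Belloni et al., 2011). Sun & Zhang proved oracle inequalities for the scaled lasso and left open the theory for concave penalties. Their simulations contain a coincidence on which they did not comment. In one experiment the scaled lasso overestimates the noise level by 19%, while two scaled concave methods have biases of $-2\%$ and $6\%$. Yet each of the three makes 14 false selections on average.

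The closest earlier work is that of Drysdale et al. (2019), who use the square-root lasso to control the expected number of false selections approximately, under an incoherence condition. Breheny (2019) gives a related approximation. Limiting proportions of false selections for the lasso follow from state evolution (Bayati & Montanari, 2012; Su et al., 2017).

For correlated designs, inference is usually based on the debiased lasso (Zhang & Zhang, 2014; van de Geer et al., 2014). With known Gaussian covariance, Javanmard & Montanari (2018) bound its remainder uniformly over coordinates when the sparsity is $o(n/\log^2p)$, under an additional condition on the covariance. Bellec & Zhang (2022) treat a single contrast under weaker conditions, Celentano et al. (2023) treat typical coordinates in proportional dimension, and Javanmard & Javadi (2019) obtain asymptotic false discovery control. These are approximations within a linear model. Knockoffs and conditional randomization tests are valid for any response (Candès et al., 2018; Liu et al., 2022). The former give the joint null law of one sign per variable, and the latter give the marginal null law of each $p$-value.

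In this paper we obtain the joint null law of all the scores from a single fit, for an arbitrary response. Theorem 1 gives an exact result for the scaled lasso with independent null variables, which need not be normal. Theorem 2, the main result, allows correlated Gaussian designs and concave penalties. It has no sparsity or irrepresentability condition. Theorem 3 gives the power of the resulting tests and the rates of estimation in sparse linear models, and includes the scaled concave methods under Gaussian designs.

We write $|v|_q$ for the $\ell_q$ norm, $|v|_0$ for the number of nonzero entries, and $|v|_{(1)}\ge|v|_{(2)}\ge\cdots$ for the ordered absolute entries, continued by zeros. The columns of $X$ are $x_j$, and $X_A$ contains those indexed by $A$. The standard normal distribution function is $\Phi$.

## 2. An iterative algorithm

The data are a design $X\in\mathbb R^{n\times p}$ and a response $y\in\mathbb R^n$. Fix $\alpha>0$ and put $\lambda_0=\alpha/n^{1/2}$. The scaled lasso minimizes $|y-X\beta|_2^2/(2n\sigma)+\sigma/2+\lambda_0|\beta|_1$ over $(\beta,\sigma)$. Equivalently, $\hat\beta$ minimizes

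$$
|y-X\beta|_2+\alpha|\beta|_1. \tag{1}
$$

Other penalties are described by a thresholding rule $T(x,\lambda)$, defined for real $x$ and $\lambda\ge0$ and applied to vectors entrywise. We require that $T$ be positively homogeneous of degree one and that

$$
\begin{gathered}
T(x,\lambda)=0\quad(|x|\le\lambda),\qquad |T(x,\lambda)-x|\le\lambda,\\
|T(x,\lambda)-T(\tilde x,\tilde\lambda)|\le L(|x-\tilde x|+|\lambda-\tilde\lambda|)
\end{gathered} \tag{2}
$$

for some $L\ge1$. Soft thresholding has $L=1$. The minimax concave penalty with parameter $\gamma>1$ (Zhang, 2010) has $L=\gamma/(\gamma-1)$. The smoothly clipped absolute deviation penalty with $\gamma>2$ (Fan & Li, 2001) has $L=\gamma/(\gamma-2)$.

Let $\Omega$ be the precision matrix of the rows of $X$, and put $W=X\Omega$. Consider the equilibrium

$$
\hat\beta=T\{\hat\beta+W'(y-X\hat\beta)/n,\ \hat\sigma\lambda_0\},\qquad
\hat\sigma=|y-X\hat\beta|_2/n^{1/2}. \tag{3}
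$$

For $\Omega=I$, these are the equilibrium conditions of Sun & Zhang (2012), without their optional degrees-of-freedom adjustment. For general $\Omega$, the estimator equals the thresholded version of its own debiased estimate.

To obtain a unique solution for every response, we add a safeguard. Choose an integer $1\le M\le p$, start from $\beta=0$, and iterate

$$
\begin{aligned}
\hat\sigma&\leftarrow |y-X\beta|_2/n^{1/2},\\
b&\leftarrow\beta+W'(y-X\beta)/n,\\
\lambda&\leftarrow M^{-1}\sum_{i=M+1}^{2M}\max\{|b|_{(i)},\ \hat\sigma\lambda_0\},\\
\beta&\leftarrow T(b,\lambda).
\end{aligned} \tag{4}
$$

The third line gives $\lambda=\hat\sigma\lambda_0$ unless more than $M$ entries of $b$ exceed that level in absolute value. It is a Lipschitz substitute for the sparsity constraint in iterative hard thresholding (Blumensath & Davies, 2009).

At a fixed point $\hat\beta$ of (4), define the scores

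$$
\hat z=n^{1/2}b/\hat\sigma=\frac{n\hat\beta+W'(y-X\hat\beta)}{|y-X\hat\beta|_2}. \tag{5}
$$

A selected variable always has $|\hat z_j|>\alpha$. If at most $M$ scores satisfy this inequality, then $\hat\beta$ solves (3) and selects exactly the corresponding variables.

Put $|v|_*=\max_{|A|\le4M}|v_A|_2$. For $K\ge1$ and $\tau=1/(18KL)$, consider the design condition

$$
|h-W'Xh/n|_*\le\tau|h|_2,\qquad |Xh|_2\le Kn^{1/2}|h|_2\qquad(|h|_0\le4M). \tag{6}
$$

**Proposition 1.** *Suppose that (6) holds and $M^{1/2}\lambda_0\le\tau$. For every $y$, algorithm (4) has exactly one fixed point, and each iteration divides the $\ell_2$ distance to it by at least three. Any solution of (3) with at most $M$ nonzero coefficients equals this fixed point.*

When (6) fails, $\hat\beta$ and $\hat z$ may be defined as any measurable functions of the data.

## 3. Theoretical results

### 3.1. Analysis of the scaled lasso

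Call $N\subset\{1,\ldots,p\}$ a null set if $y$ and $X_N$ are conditionally independent given $X_S$, where $S=N^c$. Write $s=|S|$. In a linear model with noise independent of $X$, we may take $S$ to be the support of the coefficient vector. The response may equally be nonlinear, discrete or dependent across observations. The set $N$ is unknown to the statistician.

The dual of (1) maximizes $y'u$ subject to $|u|_2\le1$ and $|X'u|_\infty\le\alpha$. Let $\hat u$ be its solution of smallest norm. This is the normalized residual whenever the residual is nonzero. For a vector $u$, define the randomized tail probability

$$
Q_j(u)=\nu_j\{x:|x'u|>|x_j'u|\}+\xi_j\,\nu_j\{x:|x'u|=|x_j'u|\},
$$

where $\nu_j$ is the law of $x_j$ and the $\xi_j$ are auxiliary independent uniform variables on $(0,1)$. For a standard normal column and $|u|_2=1$, this is $2\Phi(-|x_j'u|)$.

**Theorem 1.** *Suppose that the columns $x_j$ $(j\in N)$ are independent of one another and of $(y,X_S)$. Let $\hat S$ be the support of a measurable minimizer of (1).*

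*(i) Let $0<\epsilon<1$ satisfy $\mathrm{pr}(|x_j'u|\ge\alpha)\le\epsilon$ for all $j\in N$ and $|u|_2\le1$. Then the variables*

$$
P_j=\max\{Q_j(\hat u),\epsilon\}\qquad(j\in N)
$$

*are independent of one another and of $(y,X_S)$. Each is distributed as $\max(U,\epsilon)$ with $U$ uniform on $(0,1)$, and $P_j=\epsilon$ for every $j\in\hat S\cap N$.*

*(ii) Suppose that the null columns are standard normal and that $y$ is almost surely outside the span of $X_S$. Put $\epsilon=2\Phi(-\alpha)$. Then, for every $A\subset N$ with $|A|<n-s$,*

$$
\mathrm{pr}(\hat S\cap N=A\mid y,X_S)=\epsilon^{|A|}(1-\epsilon)^{|N|-|A|}. \tag{7}
$$

The number of false selections is thus exactly binomial below $n-s$, where interpolation becomes possible. By (i), it is stochastically no larger than binomial for all $n$, $p$ and $s$. Nothing is assumed about the columns in $S$. At the universal level $\alpha^2=2\log p$, the probability of any false selection is at most $(\pi\log p)^{-1/2}$, however strong or dense the signal.

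If the normal columns are standardized to length $n^{1/2}>\alpha$, the same proof gives (7) with $\epsilon=\mathrm{pr}\{t_{n-1}^2\ge(n-1)\alpha^2/(n-\alpha^2)\}$. For independent random signs, as in a randomized screening experiment, part (i) applies with $\epsilon=2\exp(-\alpha^2/2)$.

### 3.2. Correlated designs and concave penalties

From now on, the rows of $X$ are independent $N(0,\Omega^{-1})$ vectors with $\Omega$ known. The columns are scaled so that $\Omega_{jj}=1$, and the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$. We take $K=2\kappa^{1/2}$ in (6).

Let $g\sim N(0,\Omega)$ be independent of the data. For fixed $p$, the null least squares $t$-statistics in a linear model converge in distribution to $g_N$. Define

$$
\epsilon=2\Phi(-\alpha),\qquad
\psi(m)=\mathrm{pr}(\#\{j:|g_j|>\alpha\}>m),\qquad
\delta^2=\frac Mn\Big\{\log\frac{ep}M+\alpha^2\Big\}.
$$

Write $[x]=x$ for $|x|\le\alpha$ and $[x]=\infty$ otherwise, and apply this censoring to vectors entrywise.

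**Theorem 2.** *There is a constant $c>0$, depending only on $(\kappa,L)$, for which the following holds whenever $\delta^2\le c$. Let $y$ be any response that is almost surely not a linear combination of $2M$ or fewer columns of $X$, and let $N$ be any null set. Then, for every Borel set $D$,*

$$
\big|\mathrm{pr}\{(y,X_S,[\hat z_N])\in D\}-\mathrm{pr}\{(y,X_S,[g_N])\in D\}\big|
\le\eta,\qquad \eta=\psi(M)+e^{-cn}. \tag{8}
$$

*The bound also holds if the first event is intersected with the event (6).*

The condition on $y$ excludes only an exact sparse fit. Neither $\delta$ nor $\eta$ involves $s$, the signal or the noise.

To bound $\psi$, we use the inequality of Chen et al. (2015): for a centred normal vector with unit variances and covariance at most $\kappa I$, and nonnegative functions $f_j$,

$$
E\prod_jf_j(g_j)\le\prod_j\{Ef_j(g_j)^\kappa\}^{1/\kappa}.
$$

Take $f_j^\kappa$ equal to $m/(p\epsilon)$ outside $[-\alpha,\alpha]$ and to one inside. Markov's inequality gives

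$$
\psi(m)\le(ep\epsilon/m)^{m/\kappa}\qquad(m\ge p\epsilon). \tag{9}
$$

For example, $\alpha^2=2\log(e^2p/M)$ gives $\eta\le e^{-M/\kappa}+e^{-cn}$ once $n$ exceeds a constant multiple of $M\log(ep/M)$. This allows $p$, $M$ and the number of false selections all to be proportional to $n$.

If $s\le M$, Theorem 2 shows that the safeguard is inactive with probability at least $1-\psi(M-s)-\eta$. On that event, (3) has exactly one solution with at most $M$ nonzero coefficients, and (4) computes it. For $\Omega=I$, the scaled lasso and both scaled concave methods therefore share the same independent Bernoulli law of false selections, up to these errors.

Because (8) is a total variation bound, it transfers any error guarantee that depends only on the censored null scores. Put $P_j=2\Phi\{-\min(|\hat z_j|,\alpha)\}$ and

$$
V(t)=\#\{j\in N:P_j\le t\},\qquad V^*(t)=\#\{j\le p:2\Phi(-|g_j|)\le t\}.
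$$

**Corollary 1.** *Assume the conditions of Theorem 2.*

*(i) For every nondecreasing function $f$,*

$$
\mathrm{pr}\{V(t)>f(t)\text{ for some }t\in[\epsilon,1]\}
\le\mathrm{pr}\{V^*(t)>f(t)\text{ for some }t\in[\epsilon,1]\}+\eta.
$$

*(ii) The procedure of Benjamini & Hochberg (1995), applied to $P_1,\ldots,P_p$ at level $q$, has false discovery rate at most $q[1+\{\kappa/(p\epsilon)\}^{1/3}]^2+\eta$.*

The probability on the right of (i) can be simulated from $\Omega$ alone. Suitable choices of $f$ give familywise error control that uses the correlations, and confidence bounds for the false discovery proportion that hold at all thresholds simultaneously.

Both theorems rest on one identity. For $B\subset N$, let $z^B$ be the scores of the variables in $B$ when these variables are barred from the fit. Uniqueness of the solution gives

$$
\{\hat z_B\in D\}=\{z^B\in D\}\qquad(D\subset[-\alpha,\alpha]^B). \tag{10}
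$$

For the lasso and a single variable, this observation is used by Liu et al. (2022). Similar deletion arguments occur in random convex programming (Gärtner & Welzl, 2001; Campi & Garatti, 2008). We apply it to all sets $B$ and recover the joint law by inclusion and exclusion.

With independent columns, $z^B$ projects the barred columns on an independent unit vector, so its law is immediate. With correlated columns, that unit vector depends on $z^B$ itself. Lemma 1 in the Appendix shows that this feedback leaves the normal law unchanged, up to an exponentially small error, because the vector has constant length.

### 3.3. Power and estimation

Sparsity is needed only for power. Consider the linear model $y=X\beta^*+\varepsilon$, where $\varepsilon$ is nonzero and independent of $X$. Let $S$ be the support of $\beta^*$, and put

$$
\sigma^*=|\varepsilon|_2/n^{1/2},\qquad \mu_j=n^{1/2}\beta_j^*/\sigma^*,\qquad
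\zeta=W'\varepsilon/|\varepsilon|_2\sim N(0,\Omega).
$$

All quantities except $\kappa$ and $L$ may depend on $n$.

**Theorem 3.** *Suppose that $s\le M$, $\delta\to0$ and $\psi(M-s)\to0$. Then $\hat\beta$ solves (3) with probability tending to one, and*

$$
|\hat\beta-\beta^*|_2/\sigma^*=O_P(\delta),\qquad \hat\sigma/\sigma^*-1=O_P(\delta^2). \tag{11}
$$

*Moreover, for every deterministic sequence of indices $j$,*

$$
\hat z_j=\mu_j+\zeta_j+O_P\{\delta(1+|\mu_j|)\}. \tag{12}
$$

By (12), a test at any threshold up to $\alpha$ has the local power of the least squares test in fixed dimension. If $\alpha\to\infty$ and $|\mu_j|/\alpha$ stays above a constant greater than one, variable $j$ is selected with probability tending to one.

When $s\to\infty$ and $s=o(p)$, we may take $M=2s$ and $\alpha^2=2\log(e^2p/s)$. The only further requirement is then $s\log(p/s)=o(n)$. By Proposition 1, running (4) with any larger $M$ allowed by Theorem 2 gives the same estimator with probability tending to one.

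For $\varepsilon\sim N(0,\sigma^2I)$ and $\delta^2=o(n^{-1/2})$, (11) gives $n^{1/2}(\hat\sigma/\sigma-1)\to N(0,1/2)$ in distribution. Under these designs, the limit theorem of Sun & Zhang (2012) therefore holds for concave penalties as well.

## 4. Numerical results

We compare the predicted mean number of false selections, $(p-s)\epsilon$, with the simulations reported by Sun & Zhang (2012, Tables 1 and 2). No new simulations were run.

Their first example has $(n,p,s)=(200,2000,3)$, and we use its version with independent columns. We subtract three from the average model size, since the reported frequency of retaining all three signals is 1.0. Their second example has $(n,p,s)=(600,3000,35)$, and we use its version with correlations $0.1^{|j-k|}$. The prediction ignores these correlations and is only approximate there.

*Table 1. Predicted and reported mean numbers of false selections. Predictions in parentheses are for standardized columns.*

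| Example | $\alpha^2$ | Predicted | Scaled lasso | Scaled MCP | Scaled SCAD | PMLE | BC |
|---|---|---|---|---|---|---|---|
| 1 | $\log p$ | 11.7 (11.1) | 11.6 | 11.1 | 11.0 | 4.6 | 8.9 |
| 1 | $2\log p$ | 0.19 (0.15) | 0.1 | 0.1 | 0.1 | 0.0 | 0.1 |
| 2 | $\log p$ | 13.8 (13.6) | 14 | 14 | 14 | 3 | 8 |
| 2 | $2\log p$ | 0.19 (0.17) | 0 | 0 | 0 | 0 | 0 |

MCP, minimax concave penalty; SCAD, smoothly clipped absolute deviation penalty; PMLE, penalized maximum likelihood estimator; BC, its bias correction.

With 100 replications, the binomial standard error in the first and third rows is about 0.35. The three scaled methods agree with the prediction. The other two methods do not solve the equilibrium equations and fall well below it.

In the third row, an orthogonal-design calculation with the true noise level and the average fitted penalties would predict about 2, 16 and 8 false selections for the three scaled methods. The reported counts are all 14. The bias of $\hat\sigma$ adjusts the penalty by the amount needed to keep the false selection rate fixed.

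## 5. Discussion

Knowledge of the noise level is no substitute for scaling. For the lasso with fixed penalty $\sigma\lambda_0$, an independent standard normal null variable $j$ is selected with probability

$$
E\{2\Phi(-\alpha\sigma/\hat\sigma_{-j})\},
$$

where $\hat\sigma_{-j}$ is the root mean square residual of the fit without that variable. This depends on the signal. Scaling replaces the ratio $\sigma/\hat\sigma_{-j}$ by one, and Theorems 1 and 2 show that it calibrates the joint law at the same time.

The results have several limits. Theorem 2 requires a Gaussian design with known $\Omega$. Some knowledge of the design is unavoidable in general, since otherwise root-$n$ inference can fail when $s\gg n^{1/2}/\log p$ (Cai & Guo, 2017). The constant $c$ given by our proof is too small for numerical use, whereas Theorem 1 is exact. The threshold $\alpha$ must be fixed in advance, and (8) does not describe the size of a score beyond it.

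Finally, the null scores need not be independent of the non-null scores. Even with independent null $p$-values, such dependence can raise the false discovery rate above its nominal level (Su, 2018). We do not know how far the factor in Corollary 1(ii) can be reduced.

## Appendix

We prove Proposition 1 and Theorem 1, then two lemmas, and finally Theorem 2, Corollary 1 and Theorem 3.

*Proof of Proposition 1.* Put

$$
\bar\lambda(b,\lambda)=M^{-1}\sum_{i=M+1}^{2M}\max\{|b|_{(i)},\lambda\},\qquad
\bar T(b,\lambda)=T\{b,\bar\lambda(b,\lambda)\}.
$$

Since $\bar\lambda\ge|b|_{(2M)}$, the vector $\bar T(b,\lambda)$ is supported on the $2M$ largest absolute entries of $b$. Given $b$ and $\tilde b$, let $A$ be the union of the two corresponding index sets, so that $|A|\le4M$. Restriction to $A$ preserves the first $2M$ order statistics of both vectors, and sorting does not increase $\ell_2$ distance. Hence

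$$
|\bar\lambda(b,\lambda)-\bar\lambda(\tilde b,\tilde\lambda)|\le M^{-1/2}|b-\tilde b|_*+|\lambda-\tilde\lambda|.
$$

Applying (2) on $A$ gives

$$
|\bar T(b,\lambda)-\bar T(\tilde b,\tilde\lambda)|_2\le3L\big(|b-\tilde b|_*+M^{1/2}|\lambda-\tilde\lambda|\big). \tag{A1}
$$

One iteration of (4) is the map

$$
F(\beta)=\bar T\{\beta+W'(y-X\beta)/n,\ \alpha|y-X\beta|_2/n\}.
$$

Its values lie in the closed set $\{\beta:|\beta|_0\le2M\}$. By (6) and (A1), its Lipschitz constant on that set is at most $3L(\tau+K\tau)\le1/3$. The contraction theorem proves the first assertion. At a solution of (3) with at most $M$ nonzero coefficients, at most $M$ of the $|b_j|$ exceed $\hat\sigma\lambda_0$, so that solution is a fixed point of $F$. $\square$

*Proof of Theorem 1.* (i) Let $\hat\beta$ minimize (1), let $r=y-X\hat\beta$, and let $u$ be any dual solution. Strong duality gives equality in

$$
y'u=r'u+\hat\beta'X'u\le|r|_2+\alpha|\hat\beta|_1.
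$$

Thus $|x_j'u|=\alpha$ when $\hat\beta_j\ne0$, and $u=r/|r|_2$ when $r\ne0$. For $j\in N$ and $|u|_2\le1$, the inequality $|x_j'u|\ge\alpha$ implies $Q_j(u)\le\epsilon$. Therefore $P_j=\epsilon$ on $\hat S\cap N$.

For $B\subset N$, let $u^B$ be the dual solution of smallest norm after the constraints in $B$ are deleted. It is a function of $(y,X_{B^c})$. We claim that $u^B=\hat u$ if either vector satisfies all the deleted constraints strictly.

If $u^B$ does, it is feasible for the full problem and is therefore its solution of smallest norm. Suppose that $\hat u$ does and that $u^B\ne\hat u$. A short step from $\hat u$ towards $u^B$ is then feasible for the full problem. It either increases $y'u$, or preserves $y'u$ and decreases the norm, which is a contradiction.

The claim shows that, for $t_j\in[\epsilon,1]$,

$$
\{Q_j(\hat u)>t_j\text{ for all }j\in B\}=\{Q_j(u^B)>t_j\text{ for all }j\in B\}.
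$$

Given $(y,X_{B^c})$, the variables $Q_j(u^B)$ $(j\in B)$ are independent and uniform. The event therefore has conditional probability $\prod_{j\in B}(1-t_j)$ given $(y,X_S)$. As $B$ and the $t_j$ vary, these probabilities determine the joint survival function of the $P_j$, which proves (i).

(ii) Almost surely, $y$ lies outside the span of $X_{S\cup A}$ for every $A\subset N$ with $|A|<n-s$. Indeed, adding a null column can bring $y$ into the span only if that column lies in the proper subspace spanned by $y$ and the preceding columns. Hence $r\ne0$ whenever $|\hat S\cap N|<n-s$.

Suppose that $r\ne0$ and $j\in N\setminus\hat S$. Then $\hat\beta$ also solves (1) without variable $j$, so $u^{\{j\}}=\hat u$ and this vector has unit length. On the event $|u^{\{j\}}|_2=1$, independence gives $|x_j'u^{\{j\}}|\ne\alpha$ almost surely. Thus $|x_j'\hat u|<\alpha$ and $P_j>\epsilon$.

It follows that $\hat S\cap N$ is always contained in $\{j\in N:P_j=\epsilon\}$, with equality when $|\hat S\cap N|<n-s$. For $|A|<n-s$, one of these two sets therefore equals $A$ if and only if the other does. Part (i) now gives (7). $\square$

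We use two standard Gaussian facts (Davidson & Szarek, 2001). A 1-Lipschitz function $Y$ of a standard normal vector satisfies $Ee^{t(Y-EY)}\le e^{t^2/2}$. The largest singular value of an $a\times b$ standard normal matrix has mean at most $a^{1/2}+b^{1/2}$, and for $a\ge b$ the smallest has mean at least $a^{1/2}-b^{1/2}$.

**Lemma 1.** *Let $G$ be an $n\times d$ standard normal matrix, $\|\cdot\|$ a seminorm on $\mathbb R^d$ bounded by $|\cdot|_2$, and $\mathcal K$ a finite union of subspaces of $\mathbb R^n$ of dimension at most $k$. Put*

$$
Y(G)=\max\{\|G'a\|:a\in\mathcal K,\ |a|_2\le1\}.
$$

*Let $u:\mathbb R^d\to\mathcal K$ be a nonrandom map satisfying*

$$
|u(v)|_2=1,\qquad u(v)-u(\tilde v)\in\mathcal K,\qquad |u(v)-u(\tilde v)|_2\le\ell\|v-\tilde v\|,
$$

*where $\ell\,EY(G)\le1/8$ and $k\ell^2\le1/4$. On the event $\mathcal F=\{\ell Y(G)\le1/2\}$, the equation $v=G'u(v)$ has a unique solution $\hat v$. For every Borel set $D$,*

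$$
\big|\mathrm{pr}(\mathcal F,\ \hat v\in D)-\mathrm{pr}\{N(0,I_d)\in D\}\big|
\le\eta_0,\qquad\eta_0=2\exp\{k-1/(256\ell^2)\}. \tag{A2}
$$

*Proof.* On $\mathcal F$, the map $v\mapsto\xi+G'u(v)$ contracts the seminorm by a factor $1/2$, for every $\xi$. The $\ell_2$ distance between two of its values is at most a constant depending on $G$ times the seminorm distance between the arguments. Its iterates therefore converge to a unique fixed point, which is a Lipschitz function of $\xi$. Thus $\Psi(v)=v-G'u(v)$ is a bi-Lipschitz bijection of $\mathbb R^d$.

Fix a point $v$ at which $u$ is differentiable, as it is almost everywhere, and let $\dot u$ be the $n\times d$ derivative. Put

$$
\chi=G'u,\qquad G^\perp=(I-uu')G,\qquad J=\det(I-G'\dot u).
$$

Since $|u|_2$ is constant, $u'\dot u=0$. Consequently $G'\dot u=(G^\perp)'\dot u$, and $J$ is independent of $\chi\sim N(0,I_d)$. The rows of $G'\dot u$ are independent with mean zero, and a determinant is linear in each row. Hence

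$$
EJ=1. \tag{A3}
$$

The range of $\dot u$ is a subspace contained in $\mathcal K$, so its dimension is at most $k$. Also $|\dot ux|_2\le\ell\|x\|$ for every $x$. Taking powers of $G'\dot u$ shows that its spectral radius is at most $\ell\min\{Y(G),Y(G^\perp)\}$. Therefore $J>0$ on $\mathcal F$, and always $|J|\le\exp\{k\ell Y(G^\perp)\}$.

Let $\xi\sim N(0,\theta^2I_d)$ be independent of $G$, with density $\phi_\theta$. For continuous $f$ with values in $[0,1]$, a change of variables gives

$$
E[f\{\Psi^{-1}(\xi)\};\mathcal F]=\int f(v)\,E\{\phi_\theta(v-\chi)J;\mathcal F\}\,dv. \tag{A4}
$$

If the restriction to $\mathcal F$ is dropped on the right, independence and (A3) make the integral exactly the expectation of $f$ under $N\{0,(1+\theta^2)I_d\}$.

It remains to bound the contribution of $\mathcal F^c$. We have $Y(G)\le\|\chi\|+Y(G^\perp)$. The two terms on the right are independent and are 1-Lipschitz functions of $G$. Each has mean at most $EY(G)$, the first because $u\in\mathcal K$ and the second by Jensen's inequality. On $\mathcal F^c$ one of them exceeds $1/(4\ell)$, and each does so with probability at most $\exp\{-1/(128\ell^2)\}$. Moreover, $EJ^2\le\exp(k/4+2k^2\ell^2)\le e^k$. By the Cauchy–Schwarz inequality,

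$$
E\{\phi_\theta(v-\chi)|J|;\mathcal F^c\}
\le e^{k/2}E\Big(\phi_\theta(v-\chi)\big[1\{\|\chi\|>1/(4\ell)\}+e^{-1/(256\ell^2)}\big]\Big).
$$

The law of $\chi$ does not depend on $v$, so the right side has integral at most $\eta_0$. Let $\theta\to0$ in (A4). Since $\Psi^{-1}(\xi)\to\hat v$ on $\mathcal F$, we obtain (A2) for continuous $f$ in place of indicators. Regularity of finite Borel measures extends it to indicators. $\square$

**Lemma 2.** *Let the rows of $X$ be independent $N(0,\Omega^{-1})$ vectors of dimension at most $p$, with the eigenvalues of $\Omega$ in $[1/\kappa,\kappa]$. Let $x>0$ and $3\delta+x\le1$. With probability at least $1-2\exp(8n\delta^2-nx^2/2)$, every $h$ with $|h|_0\le4M$ satisfies*

$$
|h-W'Xh/n|_*\le3\kappa(3\delta+x)|h|_2,\qquad \max(|Xh|_2,|Wh|_2)\le Kn^{1/2}|h|_2.
$$

*Proof.* Write $X=G_0\Omega^{-1/2}$ and $W=G_0\Omega^{1/2}$, with $G_0$ standard normal. For index sets $A_1,A_2$ of size at most $4M$, the columns of $\Omega^{-1/2}$ in $A_1$ and those of $\Omega^{1/2}$ in $A_2$ span a space of dimension at most $8M$. On this space, the singular values of $G_0/n^{1/2}$ are within $3\delta+x$ of one, except with probability $2e^{-nx^2/2}$. The compression of $G_0'G_0/n-I$ to the space then has norm at most $3(3\delta+x)$. There are at most $(ep/M)^{8M}\le\exp(8n\delta^2)$ pairs of index sets, and a union bound gives the result. $\square$

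*Proof of Theorem 2.* Let $\mathcal E$ be the event (6). Take $x=\tau/(6\kappa)$ in Lemma 2, and take $c$ so small that $3\delta\le x$. Then $M^{1/2}\lambda_0\le\delta\le\tau$ and

$$
\mathrm{pr}(\mathcal E^c)\le\eta_1,\qquad \eta_1=2\exp\{8n\delta^2-n\tau^2/(72\kappa^2)\}.
$$

*Step 1: deletion.* Fix a nonempty $B\subset N$ and put $C=B^c$. Define $F^B$ as $F$, except that the coordinates in $B$ of the first argument of $\bar T$ are replaced by zero. On $\mathcal E$, this map is also a contraction. Let $\beta^B$ be its fixed point, and put $r^B=y-X\beta^B$ and $z^B=W_B'r^B/|r^B|_2$.

Replacing coordinates of absolute value at most $\lambda$ by zero does not change $\bar T(b,\lambda)$. Thus $|\hat z_B|_\infty\le\alpha$ makes $\hat\beta$ a fixed point of $F^B$, and $|z^B|_\infty\le\alpha$ makes $\beta^B$ a fixed point of $F$. In either case $\hat\beta=\beta^B$ and $\hat z_B=z^B$. This proves (10) on $\mathcal E$.

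*Step 2: the law of $z^B$.* If $C$ is empty, then $r^B=y$ and $z^B$ is exactly $N(0,\Omega)$ given $y$. Otherwise, put

$$
\Sigma=\Omega^{-1},\qquad G=W_B\Omega_{BB}^{-1/2},\qquad H=\Omega_{CB}\Omega_{BB}^{-1/2}.
$$

The matrix $G$ is standard normal and uncorrelated with $X_C$. Since $S\subset C$ and $N$ is null, $G$ is independent of $(y,X_C)$. Block inversion gives

$$
W_C=X_C\Sigma_{CC}^{-1}+GH',\qquad HH'\preceq\Omega_{CC}\preceq\kappa I. \tag{A5}
$$

Let $\mathcal E_C$ be the event (6) for the design $X_C$ and its precision matrix $\Sigma_{CC}^{-1}$. By Lemma 2, it fails with probability at most $\eta_1$. Condition on $(y,X_C)$ and suppose that $\mathcal E_C$ holds.

Let $\Pi$ be the radial retraction onto $\{a:|a|_*\le\tau n^{1/2}\}$, which is 2-Lipschitz in $|\cdot|_*$. For $v\in\mathbb R^B$, consider the following equation for $\beta\in\mathbb R^C$:

$$
\beta=\bar T\Big\{\beta+\frac{\Sigma_{CC}^{-1}X_C'r+|r|_2\,\Pi(Hv)}n,\ \frac{\alpha|r|_2}n\Big\},\qquad r=y-X_C\beta. \tag{A6}
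$$

By (A1), the right side has Lipschitz constant at most $3L(\tau+K\tau+K\tau)\le1/2$ on vectors with at most $2M$ nonzero entries. There is thus a unique solution $\beta(v)$. Its residual $r(v)$ is nonzero by the assumption on $y$. Put $u(v)=r(v)/|r(v)|_2$. This function does not depend on $G$.

Contraction and (A1) give

$$
|\beta(v)-\beta(\tilde v)|_2\le12L\,|r(v)|_2\,|H(v-\tilde v)|_*/n.
$$

Also $|u(v)-u(\tilde v)|_2\le2|r(v)-r(\tilde v)|_2/|r(v)|_2$. Therefore $u$ has the three properties required in Lemma 1, with

$$
\|v\|=|Hv|_*/K,\qquad \ell=24K^2L/n^{1/2},\qquad
\mathcal K=\bigcup_{A\subset C,\,|A|\le4M}\mathrm{span}(y,X_A),\qquad k=4M+1.
$$

Here $Y(G)$ is bounded by the maximum of at most $\exp(8n\delta^2)$ operator norms of standard normal matrices, each of size at most $4M\times(4M+1)$. Hence

$$
EY(G)\le(4M)^{1/2}+(4M+1)^{1/2}+4n^{1/2}\delta\le9n^{1/2}\delta.
$$

Since $k\le5n\delta^2$, both numerical conditions of Lemma 1 hold when $c$ is small.

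On $\mathcal F$, the solution $\hat v=G'u(\hat v)$ satisfies

$$
|H\hat v|_*\le KY(G)\le K/(2\ell)\le\tau n^{1/2},
$$

so the retraction is inactive. By (A5), equation (A6) at $v=\hat v$ is then the fixed-point equation of $F^B$. Thus $z^B=\Omega_{BB}^{1/2}\hat v$ on $\mathcal E\cap\mathcal E_C\cap\mathcal F$. Taking the whole space in (A2) shows that $\mathcal F$ fails with conditional probability at most $\eta_0$.

Apply (A2) conditionally, integrate over $(y,X_C)$, and use Step 1. For every Borel set $D$,

$$
\begin{aligned}
\big|&\mathrm{pr}\{\mathcal E,\ |\hat z_B|_\infty\le\alpha,\ (y,X_S,\hat z_B)\in D\}\\
&\quad-\mathrm{pr}\{|g_B|_\infty\le\alpha,\ (y,X_S,g_B)\in D\}\big|\le3\eta_1+2\eta_0.
\end{aligned} \tag{A7}
$$

The same bound holds trivially for empty $B$.

*Step 3: inclusion and exclusion.* For $A\sub" N$ with $|A|\le M$, expand

$$
\prod_{j\in A}1(|z_j|>\alpha)=\sum_{A_1\subset A}(-1)^{|A_1|}\prod_{j\in A_1}1(|z_j|\le\alpha).
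$$

Consider the event that the censored null coordinates are exactly $A$ and that $(y,X_S,[z_N])\in D$. The expansion writes its indicator as a signed sum of $2^{|A|}$ indicators of the form in (A7), with $B=(N\setminus A)\cup A_1$. The expansion is the same for $z=\hat z$ and $z=g$. Summing over these disjoint events gives

$$
\begin{aligned}
\mathrm{pr}\{\mathcal E,\ (y,X_S,[\hat z_N])\in D\}
\ge{}&\mathrm{pr}\{(y,X_S,[g_N])\in D\}-\psi(M)\\
&-(2ep/M)^M(3\eta_1+2\eta_0).
\end{aligned} \tag{A8}
$$

The last term is at most $10\exp(10n\delta^2-c_1n)$, where $c_1>0$ depends only on $(\kappa,L)$. Since $n\delta^2\ge1$, it is at most $e^{-cn}$ when $\delta^2\le c\le c_1/14$. Applying (A8) to $D$ and to its complement proves both assertions. $\square$

*Proof of Corollary 1.* By Theorem 2, replacing $\hat z_N$ by $g_N$ changes the expectation of any function of $(P_j)_{j\in N}$ with values in $[0,1]$ by at most $\eta$. After this replacement, $V(t)\le V^*(t)$ for $t\ge\epsilon$. This proves (i).

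For (ii), if $R\ge1$ hypotheses are rejected, their $p$-values are at most $qR/p$, so that $qR/p\ge\epsilon$. The false discovery proportion is therefore at most

$$
\min\Big\{1,\ q\sup_{t\ge\epsilon}V(t)/(pt)\Big\}.
$$

For an even function $f$, the Hermite expansion gives $\mathrm{cov}\{f(g_i),f(g_j)\}\le\Omega_{ij}^2\,\mathrm{var}\{f(g_i)\}$. Since $\sum_j\Omega_{ij}^2\le\kappa$, we have $\mathrm{var}\{V^*(t)\}\le\kappa pt$. Also $EV^*(t)\le pt$.

Put $\rho=\{\kappa/(p\epsilon)\}^{1/3}$ and $t_i=\epsilon(1+\rho)^i$. Monotonicity of $V^*$ gives

$$
E\sup_{t\ge\epsilon}\frac{V^*(t)}{pt}
\le(1+\rho)\,E\sup_{i\ge1}\frac{V^*(t_i)}{pt_i}
\le(1+\rho)\Big\{1+\Big(\sum_{i\ge1}\frac\kappa{pt_i}\Big)^{1/2}\Big\}
=(1+\rho)^2.\qquad\square
$$

*Proof of Theorem 3.* Condition on $\varepsilon$ and use scale equivariance to take $\sigma^*=1$. When $3M<n$, the vector $\varepsilon$ is almost surely outside the span of any $3M$ columns, so Theorem 2 applies. With probability tending to one, (6) holds and at most $M-s$ null scores exceed $\alpha$ in absolute value. Then $\hat\beta$ solves (3), and $h=\hat\beta-\beta^*$ has at most $M$ nonzero entries.

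At the fixed point,

$$
b=\beta^*+n^{-1/2}\zeta+\Delta,\qquad \Delta=(I-W'X/n)h. \tag{A9}
$$

Gaussian concentration and a union bound show that $|\zeta|_*/n^{1/2}$ and $|X'\varepsilon|_*/n$ are $O_P(\delta)$. By (2) and (6),

$$
|h|_2\le|\zeta|_*/n^{1/2}+\tau|h|_2+M^{1/2}\lambda_0(1+K|h|_2).
$$

Hence $|h|_2=O_P(\delta)$, and $\hat\sigma^2-1=-2\varepsilon'Xh/n+|Xh|_2^2/n=O_P(\delta^2)$. This proves (11).

For (12) we resample one column, in the spirit of the leave-one-out analysis of Javanmard & Montanari (2018). The column $w_j$ of $W$ is standard normal and independent of $X_{-j}$, and $x_j-w_j$ is a function of $X_{-j}$. Let $w_j^\circ$ be an independent copy of $w_j$, and put $d=w_j^\circ-w_j$. Obtain $X^\circ$ from $X$ by adding $d$ to $x_j$.

Mark with $\circ$ the quantities computed from $X^\circ$ and $y^\circ=X^\circ\beta^*+\varepsilon$, including the residual $r^\circ$. They are independent of $w_j$, and the two data sets are exchangeable. With $\Omega_j$ the $j$th column of $\Omega$,

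$$
y-X\hat\beta^\circ=r^\circ+dh_j^\circ,\qquad
W'(y-X\hat\beta^\circ)-(W^\circ)'r^\circ=W'd\,h_j^\circ-\Omega_j\,d'r^\circ.
$$

Contraction, (A1), Lemma 2 and $|d|_2=O_P(n^{1/2})$ therefore give

$$
|h-h^\circ|_2\le2|F(\hat\beta^\circ)-F^\circ(\hat\beta^\circ)|_2
\le O_P(1)\big(|h_j^\circ|+|d'r^\circ|/n\big).
$$

Put $a=|\beta_j^*|+n^{-1/2}$. Independence gives $w_j'r^\circ/n=O_P(n^{-1/2})$. Moreover, $|\hat\beta_j^\circ|\le L|b_j^\circ|$ and $(w_j^\circ)'r^\circ/n=b_j^\circ-\hat\beta_j^\circ$. By (A9) for the second data set,

$$
|h-h^\circ|_2+|h_j^\circ|\le O_P(1)(a+|\Delta_j^\circ|).
$$

Now write

$$
\Delta_j=\{(I-W'X/n)(h-h^\circ)\}_j+(1-w_j'x_j/n)h_j^\circ-w_j'X_{-j}h_{-j}^\circ/n.
$$

By Lemma 2 with $x$ a large multiple of $\delta$, the first two terms are bounded by $O_P(\delta)(a+|\Delta_j^\circ|)$. The last term is conditionally normal with mean zero and standard deviation $O_P(\delta n^{-1/2})$. Thus

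$$
|\Delta_j|\le O_P(\delta)(a+|\Delta_j^\circ|).
$$

Exchangeability gives the same inequality with $\Delta_j$ and $\Delta_j^\circ$ interchanged. Adding the two inequalities and using $\delta\to0$ yields $\Delta_j=O_P(\delta a)$. Together with (5), (11) and (A9), this proves (12). $\square$
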